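# Joint Consistency, Optimal Rates and Asymptotic Normality of Cross-Validation Posteriors in Bayesian Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leave-one-out posterior of a covariate in Bayesian inverse regression with $n$ design points and $m$ responses at each. Chatterjee and Bhattacharya (2020a) obtained consistency under a data-dependent prior, letting $n\to\infty$ first and $m\to\infty$ afterwards. We show that their hypotheses do not allow the two limits to be taken together, however slowly $m$ grows. We then consider log-concave likelihoods and smooth Gaussian process priors whose reproducing kernel Hilbert space contains the true function. Here we prove consistency with no relation between $n$ and $m$, for arbitrary space-filling designs, under either their prior or an ordinary one. The posterior contracts at the local minimax rate, up to an exponentially small term. Under the ordinary prior we also prove a Bernstein–von Mises theorem and validity of credible intervals, and show that all $n$ posteriors are simultaneously consistent exactly when $m/\log n\to\infty$.

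## 1 Introduction

In many regression problems the unknown of interest is a covariate. Calibration of an instrument is the classical case. Another is the reconstruction of past climate from fossil species counts, where the model describes how species respond to climate but inference runs in the opposite direction. Bhattacharya (2013) proposed checking such models by leave-one-out cross-validation (LOO-CV) of the covariates. Each covariate is withheld in turn and given a posterior, and these posteriors generate an inverse reference distribution (IRD) against which the observed covariates are judged.

The asymptotic basis of this method is due to Chatterjee and Bhattacharya (2020a), henceforth CB. Their main result, Theorem 3, states that for fixed $i$ the posterior mass outside a neighbourhood of $x_i$ vanishes almost surely in the iterated limit $\lim_{m\to\infty}\lim_{n\to\infty}$. It assumes the conditions of Shalizi (2009), and it uses a prior for the withheld covariate whose support is built from the responses and shrinks with $m$. Chatterjee and Bhattacharya (2020b, 2020c) carry this framework over to model comparison and to misspecified models. In related work, Stuart and Teckentrup (2018) and Teckentrup (2020) bound the effect of a Gaussian process emulator on the posterior of an unknown input, with the observation and its noise level held fixed.

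The iterated limit treats the regression function as known before any information about $x_i$ accumulates. It therefore gives no conclusion when $m=n$, which is the regime of the parametric simulation in CB, and it gives no rate. We allow $m$ to grow arbitrarily fast. The responses at $x_i$ may then be far more precise than our knowledge of the regression function, and the posterior can bend that function to fit them at a wrong location. To exclude this we need bounds on posterior densities, which consistency of the parameter does not provide.

Our main result, Theorem 4, identifies the scale of the LOO-CV posterior as $m^{-1/2}$ plus the leave-one-out kriging standard deviation, and shows that its shape is asymptotically normal. For a Matérn prior of smoothness $\beta$ and a $d$-dimensional grid, this scale is $m^{-1/2}+n^{-\beta/d}$. No estimator does better (Theorem 8). Our hypotheses are more specific than those of CB, and Theorem 1 shows that theirs would not suffice.

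One step of the proof is a Gaussian approximation to the posterior of the parameter. Approximations of this type appear in Shang and Cheng (2018), Spokoiny and Panov (2019) and Kasprzak et al. (2022), and controlling them through the gradient of a log density ratio is a known technique. We prove a version valid for every design and every large $m$. We also use a theorem of Cule and Samworth (2010) on log-concave densities, the convexity argument of Hjort and Pollard (1993), and polynomial reproduction as in Wendland (2005). Conservative coverage for a truth smoother than the prior is familiar from Knapik et al. (2011). Our lower bound is a two-point argument in the spirit of Donoho (1994).

Section 2 introduces the model, and Section 3 examines the order of the limits. Section 4 describes the prior for the parameter. The LOO-CV posteriors are treated in Section 5 and the IRD in Section 6. Section 7 discusses optimality and scope, and Section 8 concludes.

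## 2 Preliminaries and general setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior. The design $\mathbf X_n=(x_1,\dots,x_n)\in\mathcal X^n$, $n\ge2$, is deterministic and may contain repetitions. The parameter is $\theta=(\eta,\xi)$, with $\eta:\mathcal X\to\mathbb R^k$ and $\xi\in\mathbb R^q$, $q\ge0$. Put $p=k+q$ and $t(x)=(\eta(x),\xi)\in\mathbb R^p$. The responses $\mathbf Y_{nm}$ are independent, with
$$y_{lj}\sim f(\cdot\mid t(x_l)),\qquad l=1,\dots,n,\quad j=1,\dots,m.$$
Here $f(\cdot\mid t)$ is a density for $t$ in an open convex set $\mathcal T$. We set $f=0$ for other $t$, which amounts to conditioning the prior on admissible values. A subscript $0$ marks true values.

**Assumption 1.** The function $\log f(y\mid\cdot):\mathbb R^p\to[-\infty,\infty)$ is concave. For some $\delta_0>0$, the closed $3\delta_0$-neighbourhood $\mathcal N$ of $t_0(\mathcal X)$ lies in $\mathcal T$. On $\mathcal N$, $\log f(y\mid\cdot)$ is $C^3$ and its derivatives of orders one to three are bounded by $F(y)$, where $\sup_{t\in\mathcal N}E_te^{\lambda F}<\infty$ for some $\lambda>0$. For $t\in\mathcal N$ the score has mean zero, and $I(t)=\mathrm{Cov}_t(\nabla\log f)=-E_t\nabla^2\log f$ is continuous and positive definite.

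Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, $m$, $i$ or the design. Matrix inequalities refer to the positive semidefinite order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_N$ for the $L^N$ norm of a random element, $N\ge2$. Taylor's theorem gives
$$\mathrm{KL}\big(f(\cdot\mid t),f(\cdot\mid t')\big)\lesssim|t-t'|^2\qquad\text{for } t\in t_0(\mathcal X),\ |t-t'|\le\delta_0.\tag{2.1}$$

### 2.1 Examples of the model

Assumption 1 holds in the following cases, for any continuous $t_0$ with values in $\mathcal T$.

(i) Bernoulli responses with the logit or probit link, and multinomial counts with the logit link.

(ii) Poisson responses with mean $e^{\eta(x)}$, or with mean $\eta(x)>0$.

(iii) Normal responses with mean $\eta(x)$ and known variance. For unknown variance, use the parametrization $N(\eta(x)/\xi,\,1/\xi^2)$, $\xi>0$.

### 2.2 The inverse LOO-CV posteriors

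Fix the withheld index $i$, and put
$$t_*=t_0(x_i),\qquad L(t)=\prod_{j=1}^m\frac{f(y_{ij}\mid t)}{f(y_{ij}\mid t_*)}.$$
Let $\pi_{-i}$ be the posterior of $\theta$ given the covariates and responses with $l\ne i$. If the withheld covariate $\tilde x_i$ has prior $\pi(dx\mid\theta)$, its LOO-CV posterior is
$$\Pi_i(dx)=\pi(\tilde x_i\in dx\mid\mathbf X_{n,-i},\mathbf Y_{nm})\ \propto\ \int L(t(x))\,\pi(dx\mid\theta)\,\pi_{-i}(d\theta).\tag{2.2}$$
We consider two priors for $\tilde x_i$.

**(P1)** A fixed positive continuous density $\nu$ on $\mathcal X$, depending on neither $\theta$ nor the data.

**(P2)** The prior of CB for scalar responses, which is uniform on
$$B(\theta)=\{x\in\mathcal X:\ t(x)\in\mathcal T,\ |H(t(x))-\bar y_i|\le c_*\hat s_i/\sqrt m\}.$$
Here $H(t)=E_ty$, the constant $c_*\ge1$ is fixed, and $\bar y_i,\hat s_i^2$ are the sample mean and variance at $x_i$. Values of $\theta$ for which $B(\theta)$ is null contribute nothing to (2.2).

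## 3 Discussion regarding the order of the limits

Besides conditions (S1)–(S7) of Shalizi, CB assume that the conditional posterior of $\tilde x_i$ is continuous in $\theta$, that the true likelihood is continuous in $\tilde x_i$, and that $\eta_0$ is one-to-one. These hypotheses do not imply a joint limit at any speed.

**Theorem 1.** *Let $m_n\to\infty$ be any sequence of integers. There are a model and a prior for $\theta$ which satisfy the hypotheses of CB for every fixed $m\ge2$, and for which, under (P2) with $m=m_n$, the posterior $\Pi_1$ is not consistent at $x_1$, even in probability.*

*Proof.* For this proof only, take $\mathcal X=\mathbb R$, which CB allow. Let $y_{lj}\sim N(\eta(x_l),1)$ and $\eta_0(x)=x$. Let $x_1=1/4,x_2,x_3,\dots$ be distinct and equidistributed in $[0,1]$. Choose $n_1\ge2$ and $n_{j+1}\ge2n_j$ so that $m_{n_j}$ increases, $\sqrt{m_{n_j}}\ge16j^2$, and each block $n_j<l\le n_{j+1}$ contains a design point in $[1/2,1]$.

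Define $\eta_j^+=\eta_0+1/j$. Let $\eta_j^-$ equal $1/4$ on $[1/2,1]\setminus\{x_1,\dots,x_{n_j}\}$ and equal $\eta_0$ elsewhere. Equip $\Theta=\{\eta_0\}\cup\{\eta_j^\pm:j\ge1\}$ with the supremum distance. Give each of $\eta_j^\pm$ prior mass proportional to $p_j=\exp(-n_j\sqrt{m_{n_j}})$, and note that $p_{j+1}\le p_j^2$. The hypotheses of CB are verified in the Appendix.

Now take $n=n_j$, $m=m_{n_j}$ and $N=(n-1)m$. For the data with $l\ge2$, the likelihood ratio of $\eta_j^-$ to $\eta_0$ is $1$. That of $\eta_0+\delta$ is $\exp(\delta\sqrt N Z-N\delta^2/2)$, with $Z$ standard normal. The latter never exceeds $e^{Z^2/2}$. With probability tending to one it is also at most $e^{-N/(4j^2)}\le p_j^2$ for all $\delta\ge1/j$.

On $B(\theta)$, the factor $L$ lies between $e^{-c_*^2\hat s_1^2/2}\sup L$ and $\sup L$. Moreover $B(\eta_j^-)$ has positive length with probability tending to one. Hence the functions $\eta^+_1,\eta_2^+,\dots$ have total posterior mass $O_P(p_j^2/p_j)=o_P(1)$.

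The event $|\bar y_1-1/4|\le c_*\hat s_1/\sqrt m$ has limiting probability $P(|Z|\le c_*)>0$. On this event every $B(\eta_{j'}^-)$ consists of almost all of $[1/2,1]$ and a set of length $O_P(m^{-1/2})$. There $\Pi_1([1/2,1])=1-o_P(1)$. ∎

## 4 Prior for $\theta$

We give the $k$ coordinates of $\eta$ independent centred Gaussian process priors with covariance $K$, and let $\xi\sim N(0,\mathrm{Id})$ independently. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$.

**Assumption 2.** $K(x,x')=\phi(x)^\top\phi(x')$, where $\phi:\mathcal X\to\ell^2$ is of Hölder class $C^\beta$ for some $\beta>\max(1,d/2)$. The coordinates of $\eta_0$ belong to $\mathcal H$.

Thus $\phi$ has $\lceil\beta\rceil-1$ derivatives, with Taylor remainder $O(|x-x'|^\beta)$, and so does $\eta_0$. We use the continuous version of $\eta$. From now on, sums over $l$ exclude $l=i$. Define
$$s(x)^2=\min_u\Big\{\Big|\phi(x)-\sum_lu_l\phi(x_l)\Big|^2+\frac{|u|^2}m\Big\}=\phi(x)^\top P_1^{-1}\phi(x),\tag{4.1}$$
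where $P_1=\mathrm{Id}+m\sum_l\phi(x_l)\phi(x_l)^\top$. This is the kriging variance of the reduced design with noise variance $1/m$. It does not involve the responses. Put
$$\sigma(x)^2=s(x)^2+\frac1m,\qquad\sigma_i=\sigma(x_i),\qquad r=\max_{x\in\mathcal X}\sigma(x).$$

Let $h_n=\sup_{x\in\mathcal X}\min_{1\le l\le n}|x-x_l|$ be the fill distance. If $Ch_n\le\delta\le1$, every $x$ has at least $c(\delta/h_n)^d$ retained design points within distance $\delta$. Giving them equal weights in (4.1), we obtain
$$s(x)^2\lesssim\delta^2+(h_n/\delta)^d/m.\tag{4.2}$$
In particular $r\lesssim h_n+m^{-1/2}$. Therefore $r\to0$ whenever $h_n\to0$ and $m\to\infty$, at any relative speed.

### 4.1 Illustrations

(i) Parametric models $\eta(x)=\zeta^\top\phi(x)$ with smooth features are covered. If the retained $\phi(x_l)$ span the feature space, then $r\asymp m^{-1/2}$ even for a fixed design.

(ii) The kernel $1+xx'+e^{-(x-x')^2}$ describes a squared exponential process with a random linear trend. It is $C^\beta$ in the above sense for every $\beta$, and its space $\mathcal H$ contains the linear functions.

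(iii) The Matérn kernel of non-integer smoothness $\beta>\max(1,d/2)$ is covered. Its space $\mathcal H$ is the Sobolev space of order $\beta+d/2$.

### 4.2 Some properties of the prior

The first lemma is what frees our results from regularity conditions on the design.

**Lemma 4.1.** *Let $\bar s=\max_{l\ne i}s(x_l)$. For every design, $\bar s\le m^{-1/2}$ and $m\sum_ls(x_l)^4\lesssim\bar s^{\,2-d/\beta}$.*

*Proof.* For the first claim, take a coordinate vector for $u$ in (4.1).

For $\delta\le1$, cover $\mathcal X$ by $O(\delta^{-d})$ cells of diameter at most $\delta$. In one cell, let $\mathcal S$ be the set of indices $l\ne i$ with $s(x_l)>C_1\delta^\beta$. Suppose that $|\mathcal S|\ge(m\delta^{2\beta})^{-1}$. Let $U$ be the orthogonal projection of $\mathbb R^{\mathcal S}$ onto the restrictions of the polynomials of degree less than $\beta$. Its trace is at most a constant $D$, so some $l\in\mathcal S$ satisfies
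$$\sum_{l'}U_{ll'}^2=U_{ll}\le D/|\mathcal S|,\qquad\sum_{l'}|U_{ll'}|\le\sqrt D.$$
These weights reproduce the polynomials at $x_l$. Taylor expansion in (4.1) therefore gives
$$s(x_l)^2\le CD\delta^{2\beta}+\frac D{m|\mathcal S|}\le(C+1)D\delta^{2\beta}.$$
This contradicts $l\in\mathcal S$ if $C_1\ge1$ is large enough.

Summing over cells yields $\#\{l\ne i:s(x_l)>u\}\lesssim m^{-1}u^{-2-d/\beta}$ for $u\le1$. Multiply by $4mu^3$ and integrate over $(0,\bar s)$, using $d/\beta<2$. ∎

**Lemma 4.2.** *Let $\beta'=\min(\beta,2)$, $r\le1$ and $\omega=r^{1-1/\beta'}$. A map $g$ from $\mathcal X$ to a Hilbert space with $C^{\beta'}$ norm $O(1)$ and $\sup|g|\lesssim r$ has Lipschitz constant $O(\omega)$. Consequently $s$ and $\sigma$ have Lipschitz constant $O(\omega)$.*

*Proof.* By convexity, for $\delta\le1$ the set $\mathcal X$ contains a ball of radius $c\delta$ within distance $C\delta$ of any $x\in\mathcal X$. Taylor expansion about $x$ at pairs of points in this ball gives $\|Dg(x)\|\lesssim r/\delta+\delta^{\beta'-1}$. Take $\delta=r^{1/\beta'}$. For the last assertion use $g=P_1^{-1/2}\phi$, whose norm is $s$. ∎

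## 5 Joint consistency of the LOO-CV posteriors

Assumptions 1 and 2 are in force from here on. Unless stated otherwise, limits are taken along an arbitrary sequence of $(n,m,\mathbf X_n,i)$ with $r\to0$, which forces $m\to\infty$. Since the sequence is arbitrary, the conclusions are uniform over designs and withheld indices.

### 5.1 The posterior of $\theta$

We begin with a dimension-free bound. It requires smoothness only on a set of large Gaussian measure, because convexity controls the rest.

**Lemma 5.1.** *Let $\gamma$ be the standard normal law on $\mathbb R^D$, and let $\Psi:\mathbb R^D\to(-\infty,\infty]$ be such that $\Psi(z)+|z|^2/2$ is convex. Let $\tilde\Psi$ be a $C^1$ function equal to $\Psi$ on an open set $G$. Suppose that*
$$\gamma(G^c)+E_\gamma|\nabla\tilde\Psi|^2\le\varepsilon\le\varepsilon_0.$$
*Then $E_\gamma\big|\exp(-\Psi+E_\gamma\tilde\Psi)-1\big|\le C\sqrt\varepsilon$. Here $\varepsilon_0$ and $C$ are absolute constants.*

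*Proof.* We may assume $\varepsilon>0$ and $E_\gamma\tilde\Psi=0$. The Gaussian Poincaré inequality gives $E_\gamma\tilde\Psi^2\le E_\gamma|\nabla\tilde\Psi|^2$. So the set $A=G\cap\{|\tilde\Psi|<1,\ |\nabla\tilde\Psi|<1\}$ satisfies $\gamma(A^c)\le2\varepsilon$ and $\int_A|e^{-\Psi}-1|\,d\gamma\le e\sqrt\varepsilon$.

For $a\in A$, convexity gives
$$\Psi(z)\ge\Psi(a)+\nabla\Psi(a)^\top(z-a)-|z-a|^2/2.$$
Hence $e^{-\Psi(z)}\le e^{1+u+u^2/2}$, where $u=\mathrm{dist}(z,A)$.

Define $R$ by $P\{N(0,1)>R\}=2\varepsilon$, and choose $\varepsilon_0$ so that $R\ge2$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\gamma\{\mathrm{dist}(\cdot,A)>u\}\le P\{N(0,1)>R+u\}\le2\varepsilon e^{-2u-u^2/2}.$$
Therefore
$$\int_{A^c}e^{-\Psi}d\gamma\le2e\varepsilon\Big\{1+\int_0^\infty(1+u)e^{-u}du\Big\}=6e\varepsilon.$$
Adding the three bounds completes the proof. ∎

Write $t(x)=\Phi_x\zeta$, where $\zeta$ is a standard normal sequence under the prior. The operator $\Phi_x:\ell^2\to\mathbb R^p$ is block diagonal, with $k$ blocks $\phi(x)^\top$ and one block $\mathrm{Id}_q$. Let $\zeta_0\in\ell^2$ be the element of least norm with $t_0(x)=\Phi_x\zeta_0$ for all $x$. We abbreviate a subscript $x_l$ to $l$, and put $I_l=I(t_0(x_l))$. Let $S_l$ be the sum of the $m$ scores at $x_l$, evaluated at the truth. Define
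$$P=\mathrm{Id}+m\sum_l\Phi_l^\top I_l\Phi_l,\qquad A_x=\Phi_xP^{-1/2},\qquad w=\sum_lA_l^\top S_l,\qquad v=-P^{-1/2}\zeta_0.$$
The operator $P$ is the identity on the orthogonal complement of the finite-dimensional space $\mathcal E$ spanned by the rows of the $\Phi_l$, $l\ne i$. In the coordinates $z=P^{1/2}(\zeta-\zeta_0)-w-v$ we have
$$g(x):=t(x)-t_0(x)=A_x(z+w+v).\tag{5.1}$$
Let $\gamma$ be the law under which $z$ is standard normal. Norms $\|\cdot\|_N$ refer to the true law of the data together with an independent $z\sim\gamma$.

Since $I_l\asymp\mathrm{Id}$,
$$C_x:=A_xA_x^\top\asymp\mathrm{diag}\big(s(x)^2\,\mathrm{Id}_k,\ (nm)^{-1}\mathrm{Id}_q\big).\tag{5.2}$$
In particular $\|A_x\|\lesssim\sigma(x)$, and $x\mapsto A_x$ is $O(\omega)$-Lipschitz by Lemma 4.2. By Lemma 4.1,
$$\Delta:=m\sum_l\|A_l\|^4\lesssim\bar s^{\,2-d/\beta}+(nm)^{-1}\longrightarrow0.\tag{5.3}$$
We also have
$$m\sum_lA_l^\top I_lA_l=\mathrm{Id}-P^{-1}\le\mathrm{Id},\qquad\text{whence}\qquad\Big|\sum_lA_l^\top u_l\Big|^2\lesssim\frac1m\sum_l|u_l|^2.\tag{5.4}$$

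We use Burkholder's inequality in the form $\|\sum d_l\|_N^2\le C_N\sum\|d_l\|_N^2$, valid for martingale differences in a Hilbert space. It gives $\|S_l\|_N\lesssim\sqrt m$. Applying it row by row and using (5.4), we get, for every deterministic $B:\ell^2\to\mathbb R^p$,
$$\|Bz\|_N+\|Bw\|_N+|Bv|\lesssim\|B\|.\tag{5.5}$$
The same bound holds for partial sums of $w$.

**Theorem 2.** *For every $N$, $\ \|d_{TV}(\pi_{-i},\gamma)\|_N\lesssim\sqrt\Delta$.*

*Proof.* Put $g_l=g(x_l)$ and
$$R_l(u)=\sum_j\log\frac{f(y_{lj}\mid t_0(x_l)+u)}{f(y_{lj}\mid t_0(x_l))}-S_l^\top u+\frac m2u^\top I_lu.$$
Completing the square shows that $d\pi_{-i}/d\gamma\propto e^{-\Psi}$ with $\Psi=-\sum_lR_l(g_l)$. This depends only on the component of $z$ in $\mathcal E$. On that space $\Psi+|z|^2/2$ is convex, because the prior and the likelihood are log-concave.

Let $\chi$ be a smooth cutoff equal to $1$ for $|u|\le\delta_0$ and to $0$ for $|u|\ge2\delta_0$. Set
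$$\tilde\Psi=-\sum_l(\chi R_l)(g_l),\qquad G=\{\max_l|g_l|<\delta_0\}.$$
The matrices $D_l=\nabla^2R_l(0)$ are independent and centred, with $\|D_l\|_N\lesssim\sqrt m$. For all $u$,
$$\nabla(\chi R_l)(u)=D_lu+\varrho_l(u),\qquad|\varrho_l(u)|\lesssim\Big(m+\sum_jF(y_{lj})\Big)|u|^2.$$
For $|u|\le\delta_0$ this is Taylor's theorem. For larger $u$, bound $\nabla(\chi R_l)(u)$ and $D_lu$ separately.

For later use we allow a deterministic shift $v'\in\ell^2$. We claim that
$$\|\nabla\tilde\Psi(z+v')\|_N\lesssim(1+|v'|)^2\sqrt\Delta,\qquad\|\gamma(z+v'\notin G)\|_N\lesssim(1+|v'|)^4\Delta.\tag{5.6}$$
After the shift, (5.5) gives $\|g_l\|_N\lesssim(1+|v'|)\|A_l\|$. The second bound follows from $1_{G^c}\le\delta_0^{-4}\sum_l|g_l|^4$.

For the first bound, let $w_{<l}$ and $w_{>l}$ be the partial sums of $w$. Then
$$-\nabla\tilde\Psi(z+v')=\sum_lA_l^\top D_lA_l(z+v'+v+w_{<l})+\sum_lA_l^\top D_lA_lw_{>l}+\sum_lA_l^\top u_l,$$
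where $u_l=D_lA_lA_l^\top S_l+\varrho_l(g_l)$. The first sum consists of martingale differences, and so does the second in reverse order. By (5.5), their $l$th terms have $L^N$ norm $\lesssim(1+|v'|)\sqrt m\,\|A_l\|^2$, so Burkholder's inequality gives the required bound. For the third sum, use (5.4) and $\|u_l\|_N\lesssim(1+|v'|)^2m\|A_l\|^2$. This proves (5.6).

Taking $v'=0$, we see that $\varepsilon=\gamma(G^c)+E_\gamma|\nabla\tilde\Psi|^2$ satisfies $\|\varepsilon\|_N\lesssim\Delta$ for every $N$. Lemma 5.1 gives $d_{TV}(\pi_{-i},\gamma)\le C\sqrt\varepsilon$, the case $\varepsilon>\varepsilon_0$ being trivial. ∎

### 5.2 The integrated likelihood of $\tilde x_i$

Under (P1), the density of $\Pi_i$ is proportional to $\nu(x)Q(x)$, where $Q(x)=\int L(t(x))\,d\pi_{-i}$. Theorem 2 alone does not control $Q$, since $L$ may be concentrated on a set of arbitrarily small $\pi_{-i}$-probability. Log-concavity supplies the missing local information. Define
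$$\hat t(x)=t_0(x)+A_x(w+v),\qquad\bar t=t_*+(mI_i)^{-1}S_i,$$
$$\Sigma_x=C_x+(mI_i)^{-1},\qquad b_x=\Sigma_x^{-1/2}\big(\hat t(x)-\bar t\,\big).$$
By (5.2),
$$\Sigma_x\asymp\mathrm{diag}\big(\sigma(x)^2\mathrm{Id}_k,\ m^{-1}\mathrm{Id}_q\big),\qquad\det(\mathrm{Id}+mC_x)\asymp m^p\det\Sigma_x\asymp\big(m\sigma(x)^2\big)^k.\tag{5.7}$$

**Theorem 3.** *There is a random $W>0$, not depending on $x$, such that*
$$Q(x)=W(\det\Sigma_x)^{-1/2}\big\{e^{-|b_x|^2/2}+\epsilon_xe^{-c|b_x|}\big\},\qquad\sup_{x\in\mathcal X}|\epsilon_x|\xrightarrow{P}0.$$

*Proof.* Write $A_x=C_x^{1/2}O_x$ with $O_xO_x^\top=\mathrm{Id}_p$, so that $t(x)=\hat t(x)+C_x^{1/2}O_xz$. Marginals of log-concave densities are log-concave (Prékopa, 1973). Hence $O_xz$ has a log-concave density $\psi_x$ under $\pi_{-i}$. For every $x$, its total variation distance from the standard normal density $\psi^\circ$ is at most $d_{TV}(\pi_{-i},\gamma)$.

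By Proposition 2(c) of Cule and Samworth (2010), log-concave densities that converge in distribution to $\psi^\circ$ also converge uniformly after multiplication by $e^{|Z|}$. It follows that
$$\sup_x\sup_Ze^{|Z|}|\psi_x(Z)-\psi^\circ(Z)|\le\vartheta\big(d_{TV}(\pi_{-i},\gamma)\big)\tag{5.8}$$
for a deterministic function $\vartheta$ with $\vartheta(0+)=0$. The right side is $o_P(1)$ by Theorem 2.

Next put $u=\sqrt m(t-t_*)$ and $L^\circ=\exp(u^\top S_i/\sqrt m-u^\top I_iu/2)$. Taylor's theorem gives $\log L-\log L^\circ=o_P(1)$ uniformly for bounded $u$. On the event $|S_i|\le R_0\sqrt m$ and for large fixed $R$, we thus have $\log L\le-2R$ on the sphere $|u|=R$, except with probability $o(1)$. By concavity, $\log L\le-2|u|$ outside this sphere. Letting $R$ and then $R_0$ grow gives
$$\sup_ue^{|u|}|L-L^\circ|\xrightarrow{P}0.\tag{5.9}$$

Now let $u=u(Z)=\sqrt m\,(\hat t(x)+C_x^{1/2}Z-t_*)$. By (5.8) and (5.9), uniformly in $x$,
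$$Q(x)=\int\psi^\circ L^\circ\,dZ+o_P(1)\int e^{-|Z|-|u|}\,dZ.$$
The first integral is Gaussian. It equals $W(\det\Sigma_x)^{-1/2}e^{-|b_x|^2/2}$, with
$$W=\det(mI_i)^{-1/2}\exp\{S_i^\top(mI_i)^{-1}S_i/2\}\gtrsim m^{-p/2}.$$

For the second integral, note that $|\Sigma_x^{-1/2}(\hat t(x)-t_*)|\lesssim|Z|+|u|$. Apply this to half of the exponent, and integrate the other half in an eigenbasis of $C_x$. An eigenvalue $\lambda$ contributes a factor $O(\min\{1,(m\lambda)^{-1/2}\})$. Hence
$$\int e^{-|Z|-|u|}dZ\lesssim\det(\mathrm{Id}+mC_x)^{-1/2}\exp\big\{-c|\Sigma_x^{-1/2}(\hat t(x)-t_*)|\big\}.\tag{5.10}$$
Finally, $\sup_x|\Sigma_x^{-1/2}(\bar t-t_*)|\lesssim|S_i|/\sqrt m=O_P(1)$. Together with (5.7), this proves the theorem. ∎

### 5.3 The main result

We now add the identifiability assumption of CB, and a quantitative form of it for the rates.

**Assumption 3.** $\eta_0$ is injective.

**Assumption 4.** The derivative $D\eta_0(x)$ has rank $d$ at every $x\in\mathcal X$.

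Assumption 3 forces $k\ge d$, by invariance of domain. By compactness, the two assumptions together give $|\eta_0(x)-\eta_0(x')|\asymp|x-x'|$. Put $J=Dt_0(x_i)$, and define
$$\rho=\sigma_i+e^{-1/r},\qquad V=(J^\top\Sigma_i^{-1}J)^{-1},\qquad\hat x=x_i+VJ^\top\Sigma_i^{-1}\big(\bar t-\hat t(x_i)\big).$$
Note that $\rho\le2r$, and that $V\asymp\sigma_i^2\,\mathrm{Id}$ under Assumption 4.

**Theorem 4.** *Let Assumptions 1–3 hold, let the prior be (P1), and let $r\to0$. In particular, it suffices that $h_n\to0$ and $m\to\infty$ in any manner.*

*(a) For every $\varepsilon>0$, $\ \Pi_i(|x-x_i|>\varepsilon)\xrightarrow{P}0$.*

*(b) If Assumption 4 also holds, then $\Pi_i(|x-x_i|>M\rho)\xrightarrow{P}0$ whenever $M\to\infty$.*

*(c) If, in addition, $\sigma_i\ge e^{-1/r}$ and $\mathrm{dist}(x_i,\partial\mathcal X)/\sigma_i\to\infty$, then*
$$d_{TV}\big(\Pi_i,\ N(\hat x,V)\big)\xrightarrow{P}0.$$

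*(d) Under the conditions of (c), the equal-tailed credible interval of level $1-\alpha$ for any non-zero linear functional of $x_i$ has asymptotic frequentist coverage at least $1-\alpha$. Suppose further that $ms(x_i)^2\to0$, and that $q=0$ or $n\to\infty$. Then the coverage tends to $1-\alpha$, and $V$ is asymptotic to $(mJ^\top I_iJ)^{-1}$, the Cramér–Rao bound for known $\theta_0$.*

*Proof.* Put $\bar Q=(\det\Sigma_i)^{1/2}Q/W$, and write
$$b_x=\Sigma_x^{-1/2}(t_0(x)-t_*)+e_x,\qquad e_x=\Sigma_x^{-1/2}\{A_x(w+v)-(mI_i)^{-1}S_i\}.$$
By (5.5), $\sup_x\|e_x\|_N\lesssim1$. The last $q$ coordinates of $t_0(x)-t_*$ vanish, so (5.7) gives
$$|b_x-e_x|\asymp|\eta_0(x)-\eta_0(x_i)|/\sigma(x).$$

We first bound the normalizing constant. The set $B_*=\{x\in\mathcal X:|x-x_i|\le\sigma_i\}$ has volume $\asymp\sigma_i^d$, and $\sigma(x)\asymp\sigma_i$ on it by Lemma 4.2. The average of $|b_x|^2$ over $B_*$ is therefore $O_P(1)$. Theorem 3 and Jensen's inequality give
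$$\sigma_i^d\Big/\int\bar Q\,\nu\,dx=O_P(1).\tag{5.11}$$

For an upper bound, use $e^{-c|b_x|}\lesssim(1+|e_x|)^N|b_x-e_x|^{-N}$. Theorem 3, (5.7), (5.11) and Markov's inequality show that, for deterministic sets $B\subset\mathcal X$ and any fixed $N>k$,
$$\Pi_i(B)=O_P\Big(\sigma_i^{k-d}\int_B\frac{\sigma(x)^{N-k}}{|\eta_0(x)-\eta_0(x_i)|^N}\,dx\Big).\tag{5.12}$$

(a) On $B=\{|x-x_i|>\varepsilon\}$ the denominator in (5.12) is bounded below. So the bound is $O_P(r^{N-d})$.

(b) By Lemma 4.2, $\sigma(x)\le\rho+C\omega|x-x_i|$. Since $k\ge d$, the quantity in (5.12) for $B=\{|x-x_i|>M\rho\}$ is at most a constant times
$$\rho^{N-d}\int_B\frac{dx}{|x-x_i|^N}+\omega^{N-k}\int_B\frac{dx}{|x-x_i|^d}\ \lesssim\ M^{d-N}+\frac{\omega^{N-k}}r.$$
Here we used $\log(1/\rho)\le1/r$. As $\omega$ is a positive power of $r$, the bound tends to zero for large $N$.

(c) Fix $M$ and consider $|x-x_i|\le M\sigma_i$. This ball eventually lies in $\mathcal X$. The last $q$ rows of $A_x-A_i$ vanish, so $\|\Sigma_i^{-1/2}(A_x-A_i)\|\lesssim M\omega\to0$. Also $\|\Sigma_i^{-1/2}A_i\|\le1$. Hence $\Sigma_i^{-1/2}\Sigma_x\Sigma_i^{-1/2}\to\mathrm{Id}$ uniformly on the ball. By (5.5) and Taylor expansion of $\eta_0$,
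$$\sup_{|x-x_i|\le M\sigma_i}\big\|\Sigma_i^{-1/2}(\hat t(x)-\bar t\,)-e_i-\Sigma_i^{-1/2}J(x-x_i)\big\|_2\to0.$$

Let $\Gamma(x)=\exp\{-\frac12|e_i+\Sigma_i^{-1/2}J(x-x_i)|^2\}$, which is proportional to the $N(\hat x,V)$ density. Theorem 3 and uniform continuity of $\nu$ give
$$\sigma_i^{-d}\int_{|x-x_i|\le M\sigma_i}\big|\bar Q(x)\nu(x)/\nu(x_i)-\Gamma(x)\big|\,dx\xrightarrow{P}0.$$
This remains true if $M\to\infty$ slowly enough. The mass outside the ball is then negligible for $\Pi_i$ by (b), since $\rho\le2\sigma_i$. It is negligible for $N(\hat x,V)$ because $\hat x-x_i=O_P(\sigma_i)$. In view of (5.11), normalizing proves (c).

(d) By (c), the interval for $a^\top x_i$ has endpoints $a^\top\hat x\pm(z_{\alpha/2}+o_P(1))\sqrt{a^\top Va}$, where $z_{\alpha/2}$ is the upper normal quantile. Moreover
$$\frac{a^\top(x_i-\hat x)}{\sqrt{a^\top Va}}=\tilde a^\top e_i,\qquad\tilde a=\frac{\Sigma_i^{-1/2}JVa}{\sqrt{a^\top Va}},\qquad|\tilde a|=1.$$

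The mean of $\tilde a^\top e_i$ is at most $|v|$ in absolute value, and $|v|\to0$. Indeed, by minimality $\zeta_0$ is a limit of finite sums $\sum_x\Phi_x^\top c_x$, the operator $P^{-1/2}$ is a contraction, and $\|P^{-1/2}\Phi_x^\top\|\lesssim r$.

By (5.4), $\mathrm{Cov}(w)\le\mathrm{Id}$. Since $w$ and $S_i$ are independent, $\mathrm{Cov}(e_i)\le\mathrm{Id}$. The centred part of $\tilde a^\top e_i$ is a linear combination of the independent individual scores. Again by (5.4), its coefficients are $O(m^{-1/2})$ and have bounded sum of squares. By Lyapunov's theorem, every subsequential limit of $\tilde a^\top e_i$ is centred normal with variance at most one. This proves the coverage bound.

Under the extra conditions, (5.2) gives $mC_i\to0$. Thus $\Sigma_i$ is asymptotic to $(mI_i)^{-1}$, and the variance tends to one. ∎

In particular, consistency does not require a data-dependent prior.

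### 5.4 The data-dependent prior

The prior of CB attains the same rate.

**Theorem 5.** *Let $d=k=1$, and let the responses be scalar. Suppose that on $\mathcal N$ the mean $H$ is $C^1$ with $\partial H/\partial\eta\ne0$, the variance is bounded away from zero, and the fourth moment is bounded. Suppose that $x_i$ stays bounded away from $\partial\mathcal X$. Then parts (a) and (b) of Theorem 4 hold with (P2) in place of (P1).*

*Proof.* For (a), let $a$ be a small constant. For (b), let $a=M\rho$, where we may assume $a\to0$. In both cases $a/\rho\to\infty$. The function $\mu_0=H\circ t_0$ is strictly monotone, and $|\mu_0(x)-\mu_0(x_i)|\ge\kappa|x-x_i|$ for $|x-x_i|\ge a$, with a fixed $\kappa>0$.

With $g$ as in (5.1), put $Y=\sup_x|g(x)|/(|x-x_i|+a)$. By (5.5), $\|g(x_i)\|_N\lesssim\sigma_i$ and $\|g(x)-g(x')\|_N\lesssim\omega|x-x'|$. Summing increments over finer and finer partitions gives
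$$\Big\|\sup_{|x-x_i|\le2^ja}|g(x)|\Big\|_N\lesssim\sigma_i+\omega2^ja.$$
Only $O(1/r)$ values of $j\ge0$ are needed to cover $\mathcal X$. Hence $EY^N\lesssim(\sigma_i/a)^N+\omega^N/r\to0$ for large $N$. By Theorem 2, $\pi_{-i}(Y>\delta)=o_P(1)$ for every $\delta>0$.

Fix a small $\delta$. If $Y\le\delta$, then $|H(t(x))-\mu_0(x)|\le\kappa|x-x_i|/2$ for $|x-x_i|\ge a$. Also
$$|\bar y_i-\mu_0(x_i)|+c_*\hat s_i/\sqrt m=O_P(m^{-1/2})=o_P(a),$$
and $P(\hat s_i>0)\to1$. So, with probability tending to one, every $\theta$ with $Y\le\delta$ has $B(\theta)\subset(x_i-a,x_i+a)$. This set has positive length, because $H(t(x))-\bar y_i$ changes sign between $x_i-a$ and $x_i+a$.

For such $\theta$ and $x\in B(\theta)$, the mean value theorem gives
$$|t(x)-t_*|\lesssim|H(t(x))-H(t_*)|+|\xi-\xi_0|.$$
The first term is $O_P(m^{-1/2})$ uniformly. By (5.2), (5.5) and Theorem 2, the same holds for the second on a set of $\pi_{-i}$-probability at least $1/2$. By (5.9), the normalizing constant in (2.2) therefore has reciprocal $O_P(1)$, and $\sup L=O_P(1)$. Consequently
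$$\Pi_i(|x-x_i|>a)\le O_P(1)\,\pi_{-i}(Y>\delta)=o_P(1).\qquad∎$$

### 5.5 Almost sure and simultaneous consistency

A cross-validation exercise examines all $n$ posteriors. The next result determines how many replicates are needed for all of them to be accurate at once.

**Theorem 6.** *Let Assumptions 1–3 hold, with the prior (P1). Let $n\to\infty$ and $m=m_n\to\infty$, and suppose that $h_n=O(n^{-a})$ for some $a>0$.*

*(a) If $i$, $x_i$ and the sequence $y_{i1},y_{i2},\dots$ do not depend on $n$, then $\Pi_i(|x-x_i|>\varepsilon)\to0$ almost surely for every $\varepsilon>0$.*

*(b) If $m/\log n\to\infty$, then $\max_{i\le n}\Pi_i(|x-x_i|>\varepsilon)\to0$ almost surely for every $\varepsilon>0$.*

*(c) If $m/\log n\not\to\infty$, then for some $\varepsilon>0$ this maximum tends to $1$ in probability along a subsequence.*

*Proof.* Use (4.2) with $\delta=\sqrt{h_n}$, together with (5.2) and (5.3). There is $c_0\in(0,1/2)$ such that $\sup_x\|A_x\|\le n^{-c_0}$ and $\Delta\le n^{-c_0}$ for large $n$ and all $i$. Put $R=n^{c_0/10}$. Call an event *overwhelming* if its complement has probability $O(n^{-N})$ for every $N$, uniformly in $i$.

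The following events are overwhelming:
$$\psi_x(Z)\le Ce^{-|Z|}\ \text{ for all }x,Z;\qquad\sup_x|\hat t(x)-t_0(x)|\le2Rn^{-c_0}.\tag{5.13}$$
The first follows from Theorem 2 and (5.8). For the second, apply (5.5) on a grid of mesh $n^{-2}$. Extend the bound to all $x$ using the Lipschitz property of $A_x$ and $\|w\|_N\lesssim\sqrt n$, which follows from (5.4). On (5.13), for each fixed $\delta>0$ and large $n$,
$$\sup_x\pi_{-i}(|t(x)-t_0(x)|>\delta)\le Ce^{-c\delta n^{c_0}}.\tag{5.14}$$

Choose $\varepsilon'>0$ such that $|x-x'|>\varepsilon$ implies $|t_0(x)-t_0(x')|\ge2\varepsilon'$. For $x'\in\mathcal X$, let $E_i(x')$ be the event that
$$|\nabla\log L(t_0(x'))|\le\delta m,\qquad cm\,\mathrm{Id}\le-\nabla^2\log L(t)\le Cm\,\mathrm{Id}\ \text{ for }|t-t_0(x')|\le\delta_1.$$
Here $\delta_1$ is a small constant, and $\delta$ is a constant chosen small relative to $\delta_1$ and $\varepsilon'$. If the $y_{ij}$ are drawn from $f(\cdot\mid t_0(x'))$, Assumption 1 and Bernstein's inequality show that $E_i(x')$ fails with probability at most $Ce^{-c'm}$. On $E_i(x_i)$, with $\tau=|t-t_*|$, concavity gives
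$$\log L(t)\le|S_i|\tau-cm\tau\min(\tau,\delta_1),\qquad\log L(t)\ge-|S_i|\tau-Cm\tau^2\ \text{ if }\tau\le\delta_1.\tag{5.15}$$
We work on $E_i(x_i)$ and (5.13), and distinguish two cases.

*Case 1: $m\le n^{c_0}$.* By (5.15), $\sup L\le e^{C\delta^2m}$, and $L\le e^{-c_1m}$ for $\tau\ge\varepsilon'$, with $c_1$ independent of $\delta$. Thus (5.14) gives
$$Q(x)\le e^{-c_1m}+Ce^{(C\delta^2-c\varepsilon')m}\qquad\text{for }|x-x_i|>\varepsilon.$$
Likewise $Q(x)\ge\frac12e^{-C\delta^2m}$ for $|x-x_i|\le\delta$. For small $\delta$ it follows that $\Pi_i(|x-x_i|>\varepsilon)\le Ce^{-c_2m}$.

*Case 2: $m>n^{c_0}$.* Now $r\lesssim n^{-c_0/2}$. On the overwhelming event $|S_i|\le R\sqrt m$, (5.15) gives $L\le e^{CR^2-|u|}$ for all $u=\sqrt m(t-t_*)$, and $L\ge e^{-CR^2}$ for $|u|\le2R$. By (5.7), (5.10) and (5.13),
$$Q(x)\lesssim m^{-k/2}e^{CR^2-c/r}\qquad\text{for }|x-x_i|>\varepsilon.\tag{5.16}$$

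For a lower bound, fix $x\in B_*$. We first show that $\psi_x\ge e^{-CR^2}$ on $\{|Z|\le2R\}$ overwhelmingly. Let $Z_0$ be a vertex of $[-3R,3R]^p$, and put $v'=O_x^\top Z_0$. Integrating (5.6) along a segment gives
$$\|\tilde\Psi(z+v')-\tilde\Psi(z)\|_N\lesssim R^3\sqrt\Delta\le n^{-c_0/5}.$$
Combine this with the second bound in (5.6), the Poincaré inequality and Lemma 5.1. We find that, overwhelmingly, the set
$$\{z:\ (d\pi_{-i}/d\gamma)(z+v')\ge c,\ |O_xz|\le C\}$$
has $\gamma$-measure at least $1/2$. Translation by $v'$ multiplies the Gaussian density by $\exp(-Z_0^\top O_xz-|Z_0|^2/2)$. Hence $\pi_{-i}(|O_xz-Z_0|\le C)\ge e^{-CR^2}$. So $\psi_x\ge e^{-CR^2}$ at some point within bounded distance of each vertex. By log-concavity the bound holds on the convex hull of these points, which contains $\{|Z|\le2R\}$ for large $n$.

By (5.5) and (5.7), the vector $Z_1=(C_x+\mathrm{Id}/m)^{-1/2}(t_*-\hat t(x))$ has bounded moments, so $|Z_1|\le R$ overwhelmingly. In an eigenbasis of $C_x$, take the box centred at $Z_1$ with half-side $\min\{1,(m\lambda)^{-1/2}\}$ in the direction of the eigenvalue $\lambda$. On this box both $|Z|$ and $|u(Z)|$ are at most $|Z_1|+\sqrt p\le2R$. Its volume is $\asymp(\sqrt m\,\sigma_i)^{-k}$ by (5.7). Therefore
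$$Q(x)\gtrsim e^{-CR^2}(\sqrt m\,\sigma_i)^{-k}.$$

These probability bounds are uniform in $x\in B_*$. By Fubini's theorem and Markov's inequality, it is an overwhelming event that the requirements hold on at least half of $B_*$. As $k\ge d$, we obtain $\int Q\nu\gtrsim m^{-k/2}e^{-CR^2}$. With (5.16), this gives
$$\Pi_i(|x-x_i|>\varepsilon)\lesssim\exp(Cn^{c_0/5}-cn^{c_0/2}).$$

Combine the two cases and apply the Borel–Cantelli lemma. Almost surely, the posterior mass tends to zero uniformly over those $i$ for which $E_i(x_i)$ occurs. In (a), this event occurs for all large $m$ almost surely, since $\sum_me^{-c'm}<\infty$. In (b), it eventually occurs for all $i\le n$, since $\sum_nne^{-c'm_n}<\infty$.

For (c), pass to a subsequence with $m\le C_0\log n$, so that Case 1 applies. Choose $x_i'\in\mathcal X$ with $|x_i'-x_i|=2\varepsilon$. Case 1 uses the responses at $x_i$ only through $E_i(x_i)$, and it applies equally with $x_i'$ in place of $x_i$. Thus, on $E_i(x_i')$ and (5.13), the posterior concentrates within $\varepsilon$ of $x_i'$.

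For any two laws and any event $E$, $\mathrm{KL}(P',P)\ge P'(E)\log\{1/P(E)\}-\log2$. By (2.1), the true probability of $E_i(x_i')$ is therefore at least $\frac14e^{-C\varepsilon^2m}$. This is at least $\frac14n^{-1/2}$ for small $\varepsilon$. The $n$ events are independent, so at least one occurs with probability tending to one. ∎

## 6 Joint consistency of the IRD approach

Let $\tilde{\mathbf X}_n=(\tilde x_1,\dots,\tilde x_n)$ have conditional marginals $\Pi_1,\dots,\Pi_n$ given the data. Let $\mu_i$ be the mean of $\Pi_i$, and $\mathcal V_i$ the trace of its covariance. For fixed $\varepsilon>0$, CB consider the discrepancy
$$T_1(\mathbf X_n)=\frac1n\sum_{i=1}^n\frac{|x_i-\mu_i|^2}{\mathcal V_i+\varepsilon}.$$
The IRD is the conditional law of $T_1(\tilde{\mathbf X}_n)$. Because Theorem 4 is uniform in $i$, consistency of the IRD also holds in the joint limit.

**Theorem 7.** *Under Assumptions 1–3 and the prior (P1), $E|T_1(\tilde{\mathbf X}_n)-T_1(\mathbf X_n)|\to0$ whenever $h_n\to0$ and $m\to\infty$.*

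*Proof.* The difference is at most $2\,\mathrm{diam}(\mathcal X)(n\varepsilon)^{-1}\sum_i|\tilde x_i-x_i|$. Apply Theorem 4(a) along the indices that maximize $E|\tilde x_i-x_i|$, and use the boundedness of $\mathcal X$. ∎

## 7 Discussion of the optimality and applicability of the results

The scale $\sigma_i$ cannot be improved, whatever the kernel and the design.

**Theorem 8.** *Let Assumptions 1 and 2 hold, and let $a>0$. There is $c>0$ with the following property whenever $r$ is small enough. There is a pair $(\eta_1,x')$ with $\|\eta_1-\eta_0\|_{\mathcal H^k}\le a$ such that every estimator of the withheld covariate based on $(\mathbf X_{n,-i},\mathbf Y_{nm})$ errs by at least $c\sigma_i$, with probability at least $3/8$, under one of $(\eta_0,x_i)$ and $(\eta_1,x')$. This holds even if $\xi_0$ is known.*

*Proof.* Choose $x'\in\mathcal X$ with $|x'-x_i|=2c\sigma_i$. Then $\sigma(x')\ge\sigma_i/2$ by Lemma 4.2, and $\delta=\eta_0(x_i)-\eta_0(x')$ satisfies $|\delta|\lesssim c\sigma_i$. Put
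$$\eta_1(x)=\eta_0(x)+\delta\,\frac{\phi(x)^\top P_1^{-1}\phi(x')}{\sigma(x')^2}.$$
By (4.1),
$$\|\eta_1-\eta_0\|_{\mathcal H^k}^2+m\sum_l|\eta_1(x_l)-\eta_0(x_l)|^2\le\frac{|\delta|^2s(x')^2}{\sigma(x')^4},$$
$$m|\eta_1(x')-\eta_0(x_i)|^2=\frac{|\delta|^2}{m\,\sigma(x')^4}.$$
The two right sides sum to $|\delta|^2/\sigma(x')^2\lesssim c^2$. For small $c$ the norm constraint holds. By (2.1), the Kullback–Leibler divergence between the two laws of the data is then at most $1/8$, after decreasing $c$ if necessary. Pinsker's inequality bounds their total variation distance by $1/4$. The two error probabilities therefore sum to at least $3/4$. ∎

The proof of Theorem 4(b) uses the truth only through $|\zeta_0|$, the bi-Lipschitz constants of $\eta_0$, and Assumption 1 within $2\delta_0$ of $t_0(\mathcal X)$. These are uniformly controlled on a small $\mathcal H^k$-ball about $\eta_0$, so the upper bound is uniform on that ball. Hence the posterior attains the local minimax rate whenever $\sigma_i\ge e^{-1/r}$.

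For a concrete case, take the Matérn prior of Section 4.1(iii) and a regular grid of spacing $h\asymp n^{-1/d}$ in $[0,1]^d$. Theorem 3.14 of Wendland (2005) applies to any point set with small enough fill distance $h'$. It provides weights that reproduce polynomials of a given degree at $x$, are supported within $Ch'$ of $x$, and have bounded $\ell^1$ norm. Averaging such weights over the $j^d$ disjoint subgrids of spacing $jh$ gives
$$s(x)^2\lesssim(jh)^{2\beta}+(mj^d)^{-1}$$
whenever $jh$ is small.

Conversely, a smooth bump at $x_i$ of width $h$ and height $ch^\beta$ has $\mathcal H$-norm at most one and vanishes at the other design points. By (4.1), $s(x_i)\gtrsim h^\beta$. Therefore
$$\sigma_i\asymp r\asymp m^{-1/2}+n^{-\beta/d}.$$
The condition $\sigma_i\ge e^{-1/r}$ thus holds eventually, for every growth rate of $m$. At interior points the posterior is asymptotically normal, and its credible intervals are valid, on both sides of the transition $m\asymp n^{2\beta/d}$. When $m=o(n^{2\beta/d})$, letting $j\to\infty$ slowly gives $ms(x_i)^2\to0$. The posterior is then as precise as if $\theta_0$ were known.

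Our results cover the Bernoulli, Poisson and normal regressions that motivate CB, but they do not contain CB's theorem in its full generality. We require independent responses, a log-concave likelihood, and a fixed Gaussian prior with $\eta_0\in\mathcal H^k$. For (P2) we prove convergence in probability only. Asymptotic normality and the almost sure statements are proved for (P1).

## 8 Conclusion

Abstract consistency conditions for the parameter do not imply joint consistency of the inverse LOO-CV posteriors. With a Gaussian prior and a log-concave likelihood, joint consistency holds with no restriction on the ratio of replicates to design points, and an ordinary prior for the covariate is enough. The accuracy is governed by $\sigma_i$, which can be computed from the kernel and the design before any responses are collected. Under the design condition of Theorem 6, each posterior is consistent as soon as $m\to\infty$, while all of them together require $m$ to grow faster than $\log n$.

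## Appendix: Verification of the hypotheses in Theorem 1

Fix $m\ge2$. The function $\eta_0$ is continuous and one-to-one. The space $\Theta$ is countable and complete, and its only accumulation point is $\eta_0$, approached by the $\eta_j^+$. The conditional posterior of $\tilde x_i$ under $\eta_j^+$ is a translate by $-1/j$ of that under $\eta_0$. This gives the required continuity in $\theta$.

We use the numbering of Shalizi's conditions in the Appendix of CB. Let $R_n(\eta)$ be the likelihood ratio of $\eta$ to $\eta_0$ for the first $n$ design points. Then
$$\frac1n\log R_n(\eta)=-\frac m{2n}\sum_{l=1}^n(\eta-\eta_0)^2(x_l)+Z_n(\eta),$$
where $Z_n(\eta)$ is centred normal with variance $O(1/n)$, uniformly on $\Theta$. The Kullback–Leibler rates are
$$h(\eta_j^+)=\frac m{2j^2},\qquad h(\eta_j^-)=\frac m2\int_{1/2}^1\Big(x-\frac14\Big)^2dx.$$
So measurability (S1), existence of the rate (S2), equipartition (S3) and finiteness (S4) hold. Writing $h(A)$ for the prior essential infimum of $h$ over $A$, we have $h(\Theta)=0$.

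Condition (S5) asks for sets $\mathcal G_n\to\Theta$ with exponentially small prior complement, on which $n^{-1}\log R_n\to-h$ uniformly, and with $h(\mathcal G_n)\to0$. Take
$$\mathcal G_n=\{\eta_0\}\cup\{\eta_j^\pm:\ n_j\sqrt{m_{n_j}}\le n\}.$$
Then $\pi(\mathcal G_n^c)\lesssim e^{-n}$ and $h(\mathcal G_n)\to0$. Since $|\mathcal G_n|=O(\log n)$, we have $\max_{\mathcal G_n}|Z_n|\to0$ almost surely. For $\eta_j^-\in\mathcal G_n$, the exceptional design points form a fraction at most $n_j/n\le m_{n_j}^{-1/2}$. This fraction tends to zero uniformly over such $j$. Equidistribution now gives the uniform convergence.

Condition (S6) asks that, for each $\delta>0$ and all large $n$,
$$N^{-1}\log\int_{\mathcal G_n}R_N\,d\pi\le\delta+\limsup_{N'\to\infty}N'^{-1}\log\int_{\mathcal G_n}R_{N'}\,d\pi\qquad\text{for all }N\ge n.$$
As $\mathcal G_n$ is finite, the right side equals $\delta-h(\mathcal G_n)$, which exceeds $\delta/2$ for large $n$. The left side is at most $N^{-1}\log\int_\Theta R_N\,d\pi$. The last integral is a non-negative martingale in $N$ and so is almost surely bounded. This proves (S6).

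Finally, (S7) asks that $h(\mathcal G_n\cap A)\to h(A)$ whenever $\pi(A)>0$. This holds because $\mathcal G_n$ increases to the countable set $\Theta$.

## References

Bhattacharya, S. (2013). A fully Bayesian approach to assessment of model adequacy in inverse problems. *Statistical Methodology* 12.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30.

Chatterjee, D. and Bhattacharya, S. (2020a). Posterior consistency of Bayesian inverse regression and inverse reference distributions. arXiv:2005.00236.

Chatterjee, D. and Bhattacharya, S. (2020b). Convergence of pseudo-Bayes factors in forward and inverse regression problems. arXiv:2006.06020.

Chatterjee, D. and Bhattacharya, S. (2020c). A Bayesian multiple testing paradigm for model selection in inverse regression problems. arXiv:2007.07847.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics* 4.

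Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report.

Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics* 39.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics* 3.

Shang, Z. and Cheng, G. (2018). Gaussian approximation of general non-parametric posterior distributions. *Information and Inference* 7.

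Spokoiny, V. and Panov, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Mathematics of Computation* 87.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* 8.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
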